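# Source Grouping and Compression of Mixture Data with Too Few Context Trees

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask which sources end up sharing a model when a mixture of K finite memory sources is fitted with J < K context trees by the Bayesian Information Criterion (BIC). One expects similar sources to be merged. We prove the opposite. For long sequences, and apart from ties, the optimal fit groups the data exactly by the partition that keeps the most similar sources apart, in lexicographic order of priority. The mixture weights play no role. In particular, any K coins listed by increasing bias are grouped by their index modulo J. The main step finds the cost of pooling several groups of sources, even when it is polynomially smaller than the costs inside the groups. We also prove a corresponding law for arbitrarily many sequences at a large fixed depth, and find the exponent of the excess code length for every J < K.**

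## I. Introduction

Let $\mathcal A$ be a finite alphabet, and let $S_1,\dots,S_K$, $K\ge2$, be distinct stationary sources over $\mathcal A$ with laws $p_1,\dots,p_K$. Throughout, each source has memory at most $D\ge1$, and all its transition probabilities are at least $\delta>0$. A sequence of the mixture is produced by drawing an index $k$ with probability $w_k>0$ and running $S_k$, so its law is

$$m(\mathbf x)=\sum_{k=1}^K w_k\,p_k(\mathbf x).\tag{1}$$

Abdi and Fekri [1] fit this model to unlabeled sequences by combining expectation maximization (EM) with BIC selection of a context tree for each component. Since $K$ is unknown, they repeat the fit with $1,2,3,\dots$ components and compare code lengths. Such a search passes through fits with $J<K$ components, in which some sources must share a tree. Our goal is to determine which ones do.

With simple components, neighbors share. For example, if binary sequences of equal length are fitted with $J$ coins, each component receives an interval of empirical frequencies. A context tree has another option: it can grow until the recent past reveals which source is active. This takes few contexts when its sources are very different, and many when they are alike.

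For one source, consistency of the BIC tree is proved in [2], [3], and two labeled sources are treated in [4]. Guarantees for clustering mixtures of Markov chains [5], [6] concern a fixed order and the recovery of all $K$ components. Growing trees are known to absorb some non-Markov structure, such as that of renewal processes [7]. Our measure of similarity is the exponent of the joint string complexity, due to Jacquet [8] and Jacquet, Milioris and Szpankowski [9]. Grouping dissimilar objects on purpose is called anticlustering [10], and the link between bottleneck partitions and graph coloring is classical [11]. To our knowledge, the grouping chosen by an underfitted mixture of context trees has not been studied.

In section II, we determine this grouping. Leading-order code lengths do not suffice, because all partitions with the same most expensive pair have the same leading exponent. Theorem 4 resolves the smaller differences. Section III treats the code length. Section IV gives the partition explicitly in several cases, and section V concludes.

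### A. Notations

Logarithms are in base 2, $\mathrm{KL}$ is the Kullback-Leibler divergence (its rate, for sources), and $l(\mathbf t)$ is the length of a word $\mathbf t$. For a set $Y$ of observed sequences, $n_Y(\mathbf t,a)$ is the number of occurrences of $\mathbf ta$ in them. Put $n_Y(\mathbf t)=\sum_a n_Y(\mathbf t,a)$. We say that $\mathbf t$ is *seen* in $Y$ if $n_Y(\mathbf t)>0$, and then put $\hat p_Y(a|\mathbf t)=n_Y(\mathbf t,a)/n_Y(\mathbf t)$. The set $Y$ is *pure* if its sequences come from one source.

A context tree is described by its set $I$ of internal nodes, which is finite and closed under taking suffixes. Its set of contexts, $\partial I$, consists of the words outside $I$ whose proper suffixes all lie in $I$. Thus $|\partial I|=1+(|\mathcal A|-1)|I|$.

The letter $C$ denotes constants that do not depend on the data or their size.

## II. Characterization of the Fitted Mixture

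We observe independent sequences $\mathbf x_1,\dots,\mathbf x_N$ of total length $T$. As in [1], a tree $I$ with parameters $\theta$ gives a sequence the likelihood $q(\mathbf x)=\prod_{\mathbf t\in\partial I,\,a}\theta(a|\mathbf t)^{n_{\mathbf x}(\mathbf t,a)}$. Define

$$BIC_J=\min\Big\{-\sum_{i=1}^N\log\sum_{r=1}^J v_r\,q_r(\mathbf x_i)+\gamma\sum_{r=1}^J|\partial I_r|\Big\},\tag{2}$$

where the minimum is over weights $v_r$, trees $I_r$ of any depth, and their parameters. The BIC penalty is $\gamma=\frac{|\mathcal A|-1}{2}\log T$. Our results hold for every $\gamma\in[\sqrt{\log T},\log^2T]$.

A *grouping* is a partition of the sequences into at most $J$ sets. The *fitted grouping* $\hat\sigma$ is obtained from any minimizer of (2) by assigning $\mathbf x_i$ to a component that maximizes $v_rq_r(\mathbf x_i)$.

For a set $Y$ of sequences, let

$$f_Y(\mathbf t)=-\sum_a n_Y(\mathbf t,a)\log\hat p_Y(a|\mathbf t),\qquad F_Y(I)=\sum_{\mathbf t\in\partial I}f_Y(\mathbf t),$$

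$$B(Y)=\min_I\big\{F_Y(I)+\gamma|\partial I|\big\}.\tag{3}$$

Terms with zero count are zero, and $F_Y(I)$ does not increase when $I$ grows. For a grouping, put $B(\sigma)=\sum_{Y\in\sigma}B(Y)$. Then

$$B(\hat\sigma)-N\log J\ \le\ BIC_J\ \le\ \min_\sigma B(\sigma)+N\log J+J\gamma.\tag{4}$$

For the first inequality, bound each inner sum in (2) by $J$ times its largest term. For the second, use uniform weights and the best tree of each group.

To compare two sources $j\ne k$, consider the matrix indexed by $\mathcal A^D$ whose entry from $\mathbf s$ to the last $D$ letters of $\mathbf sa$ is $p_j(a|\mathbf s)^\alpha p_k(a|\mathbf s)^\beta$, the other entries being zero. Let $\Lambda_{jk}(\alpha,\beta)$ be the logarithm of its spectral radius. For memoryless sources, this is $\log\sum_a p_j(a)^\alpha p_k(a)^\beta$. Define

$$\kappa_{jk}=\min\{\alpha+\beta:\ \alpha,\beta\ge0,\ \Lambda_{jk}(\alpha,\beta)\le0\},\tag{5a}$$

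$$\rho_{jk}=\min\{2^{\Lambda_{jk}(\alpha,\beta)}:\ \alpha,\beta\ge0,\ \alpha+\beta=1\}.\tag{5b}$$

Here $\kappa_{jk}$ is the exponent of [8], [9], and $-\log\rho_{jk}$ is the Chernoff information rate [12]. We need only the following rough forms of their known properties. Fix $\mathbf s_{jk}\in\mathcal A^D$ with $p_j(\cdot|\mathbf s_{jk})\ne p_k(\cdot|\mathbf s_{jk})$, and let $h_j$ be the entropy rate of $S_j$.

**Lemma 1.** *Both minima in (5) lie in $(0,1)$ and are attained with $\alpha,\beta\in(0,1)$. Moreover,*

$$\frac{h_j}{h_j+\mathrm{KL}(p_j\|p_k)}\le\kappa_{jk}\le\frac{\log|\mathcal A|}{\log|\mathcal A|-\log\rho_{jk}}.\tag{6}$$

*(a) As $u\to\infty$, at least $u^{\kappa_{jk}-o(1)}$ words end in $\mathbf s_{jk}$ and have probability at least $1/u$ under both sources.*

*(b) As $d\to\infty$, $\sum_{\mathbf t\in\mathcal A^d}\min\{p_j(\mathbf t),p_k(\mathbf t)\}=(\rho_{jk}+o(1))^d$. The same holds for the sum over words ending in $\mathbf s_{jk}$.*

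*Proof.* See appendix A. ■

By (6), both numbers approach 1 as one source approaches the other. Large values therefore mean similar sources.

### A. Single Source

Let $g$ be the smallest gap between distinct elements of $\{0,1\}\cup\{\kappa_{jk}\}$, and fix $0<\epsilon\le g/10$. Except in section II-C, we assume that

$$l(\mathbf x_i)\ge T^{1-\epsilon}\quad\text{for all }i,\tag{7}$$

so that $N\le T^\epsilon$. The source of each sequence is arbitrary but fixed, and every source is used at least once. Our statements thus hold conditionally on such labels, whatever the weights in (1).

Let $L=O(\log T)$ be the least integer with $(1-\delta)^L\le T^{-3}$. Let $c(Y)$ be the negative log-likelihood of the sequences of $Y$ under their true sources. If $Y$ is pure with source $k$ and $l(\mathbf t)\ge D$, put

$$c_Y(\mathbf t)=-\sum_a n_Y(\mathbf t,a)\log p_k(a|\mathbf t),$$

$$\Delta_Y(\mathbf t)=c_Y(\mathbf t)-f_Y(\mathbf t)=n_Y(\mathbf t)\,\mathrm{KL}\big(\hat p_Y(\cdot|\mathbf t)\,\|\,p_k(\cdot|\mathbf t)\big)\ge0.$$

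**Lemma 2.** *With probability tending to one as $T\to\infty$, uniformly in the labels and lengths, the following hold.*

*(a) No word of length $L$ occurs twice in the data.*

*(b) For $j\ne k$, at most $T^{\kappa_{jk}+\epsilon}$ words are seen in the data of both $S_j$ and $S_k$.*

*(c) For any two sequences from sources $j\neq k$, at least $T^{\kappa_{jk}-2\epsilon}$ words ending in $\mathbf s_{jk}$ are seen in both.*

*(d) For every pure $Y$ and every tree $I$ containing all words shorter than $D$,*

$$\sum_{\mathbf t\in\partial I}\Delta_Y(\mathbf t)\le C\big(|I|\log\log T+N+\log T\big).$$

We call such data *typical*. This notion does not involve $\gamma$.

**Lemma 3.** *For typical data and large $T$, every minimizer in (3) contains only words shorter than $L$. If $Y$ is pure, then $|B(Y)-c(Y)|\le T^{2\epsilon}$.*

*Proof of lemmas 2 and 3.* See appendix B. ■

### B. Mixture of Sources

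Let $\tau$ stand for either family, $(\kappa_{jk})$ or $(\rho_{jk})$. Call $\tau$ *regular* if, in every triple of sources, the smallest of the three values is attained by only one pair.

**Theorem 4.** *Let the data be typical and $T$ large. Let $Y_1,\dots,Y_R$, $R\ge2$, be nonempty sets of sequences such that no source appears in two of them. Assume that $(\kappa_{jk})$ is regular or that every $Y_r$ is pure. Let $\kappa$ be the largest $\kappa_{jk}$ over sources $j,k$ appearing in different sets. Then*

$$T^{\kappa-3\epsilon}\le B\Big(\bigcup_rY_r\Big)-\sum_rB(Y_r)\le T^{\kappa+2\epsilon}.\tag{8}$$

*Proof.* See appendix C. ■

Pairs of sources inside one set $Y_r$ do not enter (8), even when their exponents exceed $\kappa$. This allows us to compare partitions beyond the leading order.

For a partition $\Pi$ of the sources, let $P(\Pi)$ be the set of pairs that share a block. A partition $\Pi^*$ with at most $J$ blocks is *dispersed* for $\tau$ if every other partition $\Pi$ with at most $J$ blocks satisfies

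$$\max_{P(\Pi)\setminus P(\Pi^*)}\tau_{jk}\ >\ \max_{P(\Pi^*)\setminus P(\Pi)}\tau_{jk},\tag{9}$$

where an empty maximum is zero. There is at most one dispersed partition. For $J<K$ it has exactly $J$ blocks, since otherwise splitting a block would violate (9).

If the values $\tau_{jk}$ are distinct, then $\tau$ is regular and $\Pi^*$ exists. To find it, go through the pairs from the most similar to the least. Separate each pair whenever this is compatible with the earlier decisions and with the limit of $J$ blocks.

**Theorem 5.** *Let $J<K$, and suppose that $(\kappa_{jk})$ is regular and has a dispersed partition $\Pi^*$. Under (7), with probability tending to one as $T\to\infty$, the groups of $\hat\sigma$ are exactly the sets of sequences generated by the blocks of $\Pi^*$.*

*Proof.* See appendix D. ■

### C. Many Sequences and Bounded Depth

Assumption (7) limits the number of sequences. With a bound on the depth, no such limit is needed, and $\rho$ takes the place of $\kappa$.

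**Theorem 6.** *Let $J<K$, and suppose that $(\rho_{jk})$ is regular and has a dispersed partition $\Pi^*$. There is a $d_0$, depending on the mixture, such that the following holds for each fixed $d\ge d_0$. Draw $N$ sequences of length $n$ independently from (1), and restrict (2) to trees of depth at most $d$. As $N,n\to\infty$ at any relative speed, $\hat\sigma$ agrees with the grouping by $\Pi^*$ except on a fraction of the sequences that tends to zero in probability.*

*Proof.* See appendix E. ■

## III. Code Length of the Fitted Mixture

We return to assumption (7) and unrestricted depth. Let $X$ be the set of all the sequences. For $J<K$, define

$$\kappa^{(J)}=\min_\Pi\ \max_{P(\Pi)}\kappa_{jk},$$

where $\Pi$ has at most $J$ blocks. This is the least threshold for which the graph of pairs with $\kappa_{jk}$ above the threshold is $J$-colorable.

For a grouping $\sigma$, let $P(\sigma)$ be the set of pairs of distinct sources that meet in some group. A *rounding* of $\sigma$ sends each source to one group in which it appears. It yields a partition $\Pi$ with at most $J$ blocks and $P(\Pi)\subseteq P(\sigma)$.

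The next result allows arbitrary ties among the exponents.

**Theorem 7.** *For $J<K$, with probability tending to one,*

$$T^{\kappa^{(J)}-4\epsilon}\le BIC_J-c(X)\le T^{\kappa^{(J)}+4\epsilon},\tag{10}$$

*and no two sources with $\kappa_{jk}>\kappa^{(J)}$ meet in a group of $\hat\sigma$.*

*Proof.* Put $\kappa(\sigma)=\max_{P(\sigma)}\kappa_{jk}$. By rounding, $\min_\sigma\kappa(\sigma)=\kappa^{(J)}$. Cut every group of $\sigma$ according to the sources. Theorem 4 and lemma 3 give

$$T^{\kappa(\sigma)-3\epsilon}-K^2T^{2\epsilon}\le B(\sigma)-c(X)\le KT^{\kappa(\sigma)+2\epsilon}+K^2T^{2\epsilon}.$$

All exponents are at least $10\epsilon$, and distinct ones differ by at least $10\epsilon$. Both claims now follow from (4). ■

Thus the excess cost per symbol tends to zero for every $J<K$. Any elbow in the penalized cost per symbol, plotted against the number of components, flattens as the sequences grow.

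### A. Compression-Based Distances and Other Penalties

The increase in BIC caused by pooling two sequences is a standard distance in agglomerative clustering [13]. With context trees, its absolute value is at most $3T^{2\epsilon}$ for sequences from the same source. For different sources, it lies between $T^{\kappa_{jk}-3\epsilon}$ and $T^{\kappa_{jk}+2\epsilon}$. The distance therefore recognizes equal sources, but ranks distinct ones in reverse order of closeness.

In [1], each component is penalized by the logarithm of its own sample size. To mirror this, compute each $B(Y)$ with $\gamma$ equal to $\frac{|\mathcal A|-1}{2}$ times the logarithm of the total length of $Y$, and minimize over groupings. The proof of theorem 7 applies unchanged to this minimum. Theorem 5 also holds for the minimizing grouping when each block of $\Pi^*$ has at most two sources (see appendix D). For larger blocks, we prove it only with a common penalty.

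## IV. Examples

**Corollary 8.** *Let the sources be memoryless, with $p_k(a)\propto p_0(a)2^{\vartheta_k\phi(a)}$, where $p_0>0$, $\phi$ is not constant and $\vartheta_1<\dots<\vartheta_K$. This includes any $K$ coins with biases in $(0,1)$, listed in increasing order. For every $J<K$, theorems 5 and 6 apply, and the blocks of $\Pi^*$ are the residue classes modulo $J$.*

*Proof.* For $i<j<k$ we have $p_j=p_i^\lambda p_k^{1-\lambda}/z$ with $0<\lambda<1$, and $z<1$ by Hölder's inequality. Hence

$$\Lambda_{ik}\big(\alpha+\lambda\beta,(1-\lambda)\beta\big)=\Lambda_{ij}(\alpha,\beta)+\beta\log z.$$

The two arguments still sum to $\alpha+\beta$, and the minimizers in (5) have $\beta>0$. Thus $\tau_{ik}<\tau_{ij}$ for both families, and by symmetry $\tau_{ik}<\tau_{jk}$. So $\tau$ is regular, and it strictly increases when an interval of indices shrinks.

Let $\Pi^*$ be the partition into residue classes, and let $\Pi\ne\Pi^*$ have at most $J$ blocks. If $P(\Pi^*)\setminus P(\Pi)$ is empty, (9) is immediate. Otherwise, take any pair $j<k$ in it. Then $\Pi$ separates some indices $i$ and $i+J$ lying in $[j,k]$. Two of the $J+1$ indices $i,\dots,i+J$ share a block of $\Pi$, and they must differ by less than $J$. This pair lies in $P(\Pi)\setminus P(\Pi^*)$ and has a value larger than $\tau_{jk}$. This proves (9). ■

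Tables I and II show four coins with biases $0.1$, $0.3$, $0.7$ and $0.9$. The entries are computed from (5a), not simulated. For $J=2$, the natural partition $\{1,2\},\{3,4\}$ has exponent $0.934$, the same as a single tree.

**TABLE I.** Similarity exponents

| Pair | 1,2 | 3,4 | 2,3 | 1,3 | 2,4 | 1,4 |
|---|---|---|---|---|---|---|
| $\kappa_{jk}$ | 0.934 | 0.934 | 0.888 | 0.728 | 0.728 | 0.576 |

**TABLE II.** Partition selected by BIC

| $J$ | 1 | 2 | 3 |
|---|---|---|---|
| $\Pi^*$ | {1,2,3,4} | {1,3}, {2,4} | {1,4}, {2}, {3} |
| $\kappa^{(J)}$ | 0.934 | 0.728 | 0.576 |

**Corollary 9.** *Let the values $\tau_{jk}$ be distinct, and let $2\le J<K$.*

*(a) No source shares a block of $\Pi^*$ with the source most similar to it.*

*(b) For $J=K-1$, the only pair merged is the least similar one.*

*(c) For $J=2$, the blocks are the two color classes of the spanning tree of maximum $\tau$-weight.*

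*Proof.* For (a), moving such a source to another block would contradict (9). For (b), compare the partitions that have a single pair.

For (c), we use the standard spanning tree argument (cf. [14]). Two sources of the same color are joined by a tree path of even length. If a partition into two blocks separates them, some edge of that path lies inside one of its blocks. By maximality of the tree, that edge has a larger value than the separated pair. This gives (9). ■

Every ordering of the exponents can occur. Choose distinct numbers $b_{jk}\in(0,1/(4K))$, and take an alphabet with two letters for each pair and one for each source. Let the memoryless source $S_j$ give probability $b_{jk}$ to each letter of the pair $\{j,k\}$, probability $\delta$ to each letter not involving $j$, and the remainder to its own letter. Then $\sum_ap_j(a)^\alpha p_k(a)^\beta\ge2b_{jk}^{\alpha+\beta}$, and for fixed $\alpha,\beta>0$ the difference vanishes as $\delta\to0$. Hence $\kappa_{jk}\to1/\log(1/b_{jk})$. In particular, for any $J$-colorable graph on $K>J$ vertices, there are sources for which the fitted grouping is a proper coloring of that graph.

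## V. Conclusion

With too few context trees, BIC keeps similar sources apart and merges dissimilar ones. We identified the resulting partition and the exponent of its cost. The components of such a fit therefore should not be read as coarse clusters, and the partitions for different $J$ need not be nested.

The results concern the global minimizer of the criterion, which an EM run need not reach. Zero transition probabilities remain open, as does the exact grouping when ties violate the assumptions of theorem 5.

## Appendix A: Proof of lemma 1

Write $p=p_j$ and $q=p_k$, and drop the indices $j,k$. The matrix $M$ defining $\Lambda$ is primitive. Hence $\Lambda$ is smooth, and for fixed $\alpha,\beta$,

$$C^{-1}2^{n\Lambda}\le\sum_{\mathbf t\in\mathcal A^n}p(\mathbf t)^\alpha q(\mathbf t)^\beta\le C\,2^{n\Lambda}.\tag{11}$$

The function $\Lambda$ is convex by Hölder's inequality and strictly decreasing in each variable. Also, $\Lambda(0,0)=\log|\mathcal A|$ and $\Lambda(1,0)=\Lambda(0,1)=0$.

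At $(\frac12,\frac12)$, the row sums of $M$ are at most 1, and the sum of row $\mathbf s$ is smaller. So $\Lambda(\frac12,\frac12)<0$. Thus $\rho<1$, and it is attained at an interior point. Convexity on the segment from the origin to that point gives the upper bound in (6). Jensen's inequality under $p$ gives

$$\Lambda(\alpha,\beta)\ge(1-\alpha)h_j-\beta\big(h_j+\mathrm{KL}(p\|q)\big),$$

which yields the lower bound. So $0<\kappa<1$. Since $\Lambda(0,\beta)>0$ for $\beta<1$, a minimizer of (5a) has $\alpha>0$, and likewise $\beta>0$. By continuity, it has $\Lambda=0$.

At a minimizer of either problem, the first-order condition is $\partial_\alpha\Lambda=\partial_\beta\Lambda=:-\mu$. Let $\psi$ be the right Perron vector of $M$ there. Let $\nu$ be the stationary source with transitions $2^{-\Lambda}M(\mathbf u,\mathbf u')\psi(\mathbf u')/\psi(\mathbf u)$. For words of length $n$, telescoping gives

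$$\nu(\mathbf t)\le C\,2^{-n\Lambda}p(\mathbf t)^\alpha q(\mathbf t)^\beta.\tag{12}$$

By the derivative formula for a simple eigenvalue, both $-\log p(X_0|X_{-D}^{-1})$ and $-\log q(X_0|X_{-D}^{-1})$ have mean $\mu>0$ under $\nu$. Fix a small $\zeta>0$. Let $Q_n$ consist of the words of length $n$ that end in $\mathbf s$ and for which $-\frac1n\log p$ and $-\frac1n\log q$ are within $\zeta$ of $\mu$. The ergodic theorem gives $\nu(Q_n)\to\nu(\mathbf s)>0$.

For (a), use the minimizer of (5a). Then (12) gives $|Q_n|\ge C^{-1}2^{n\kappa(\mu-\zeta)}$. Take $n=\lfloor(\log u)/(\mu+\zeta)\rfloor$ and let $\zeta\to0$.

For (b), use the minimizer of (5b). The upper bound follows from $\min\{p,q\}\le p^\alpha q^\beta$ and (11). On $Q_d$ we have $\min\{p,q\}\ge2^{-2\zeta d}p^\alpha q^\beta$, so (12) gives the lower bound. ■

## Appendix B: Proof of lemmas 2 and 3

Given any finite past, each letter has conditional probability in $[\delta,1-\delta]$.

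*Lemma 2(a).* Fix two windows of length $L$, possibly overlapping, and reveal the data in order. For the windows to agree, each symbol of the later one must equal a symbol already revealed. This has probability at most $(1-\delta)^L\le T^{-3}$. There are at most $T^2$ pairs of windows.

*Lemma 2(b).* Let $(\alpha,\beta)$ attain $\kappa_{jk}$. By independence, $\mathbf t$ is seen in the data of both sources with probability at most

$$\min\{1,Tp_j(\mathbf t)\}\min\{1,Tp_k(\mathbf t)\}\le T^{\kappa_{jk}}p_j(\mathbf t)^\alpha p_k(\mathbf t)^\beta.$$

By (11), the expected number of such words shorter than $L$ is at most $CLT^{\kappa_{jk}}$. Apply Markov's inequality. Part (a) excludes longer words.

*Lemma 2(c).* Put $u=T^{1-2\epsilon}$. For each source, the words of probability at least $1/u$ are shorter than $L$, and there are at most $Lu$ of them. Cut a sequence from that source into blocks of length $L$. Given the earlier blocks, a block begins with a specified such word with probability at least $\delta^D/u$. So the word is unseen with probability at most

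$$\exp\big(-\delta^Du^{-1}\lfloor T^{1-\epsilon}/L\rfloor\big)\le\exp(-T^{\epsilon/2}).$$

Take a union bound over words and sequences. Then apply lemma 1(a), noting that $(1-2\epsilon)\kappa_{jk}>\kappa_{jk}-2\epsilon$.

*Lemma 2(d).* This is a martingale deviation argument of the kind used in [15]. Let $Y$ be pure with source $k$, and put $\xi(\mathbf t,a)=n_Y(\mathbf t,a)-n_Y(\mathbf t)p_k(a|\mathbf t)$. Bounding $\mathrm{KL}$ by the chi-square divergence gives, for seen $\mathbf t$,

$$\Delta_Y(\mathbf t)\le C\max_a\xi(\mathbf t,a)^2/n_Y(\mathbf t).\tag{13}$$

Let $\Gamma=\{0\}\cup\{\pm2^{2-i}:0\le i\le\lceil\log T\rceil\}$. If $|\xi|\le n$ and $1\le n\le T$, then

$$\max_{\lambda\in\Gamma}\big(\lambda\xi-\lambda^2n/8\big)\ge\xi^2/n-1.\tag{14}$$

Indeed, take $\lambda=0$ if $|\xi|/n<1/T$, and otherwise take $\lambda$ between $2\xi/n$ and $4\xi/n$.

Fix a tree and a pair $(a_{\mathbf t},\lambda_{\mathbf t})\in\mathcal A\times\Gamma$ for each context. Each symbol is counted in at most one context, which is determined by its past. Hoeffding's lemma, applied one symbol at a time, gives

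$$\mathbb E\exp\sum_{\mathbf t\in\partial I}\big(\lambda_{\mathbf t}\xi(\mathbf t,a_{\mathbf t})-\lambda_{\mathbf t}^2n_Y(\mathbf t)/8\big)\le1.$$

There are at most $4^b$ trees with $b$ contexts, and at most $2^N$ sets $Y$. By Markov's inequality and a union bound, with probability at least $1-1/T$ every such sum is at most

$$|\partial I|\ln(8|\mathcal A||\Gamma|)+N+\ln T.$$

Together with (13) and (14), this proves (d).

*Lemma 3.* By lemma 2(a), $f_Y(\mathbf t)=0$ whenever $l(\mathbf t)\ge L$. Deleting internal nodes of length at least $L$ therefore lowers the penalty without increasing $F_Y$. This proves the first claim.

Let $Y$ be pure. The full tree of depth $D$ gives $B(Y)\le c(Y)+\gamma|\mathcal A|^D$. Conversely, let $I^0$ be optimal, and obtain $I$ by adding all words shorter than $D$. A symbol is counted in no context only if its whole past belongs to $I$. This happens at most $L$ times per sequence. Hence

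$$F_Y(I^0)\ge F_Y(I)\ge c(Y)-NL\log(1/\delta)-\sum_{\mathbf t\in\partial I}\Delta_Y(\mathbf t).$$

Since $\gamma/\log\log T\to\infty$, lemma 2(d) gives $B(Y)\ge c(Y)-CN\log T$. Finally, $N\le T^\epsilon$. ■

## Appendix C: Proof of theorem 4

Put $Y=\bigcup_rY_r$ and $\gamma'=(|\mathcal A|-1)\gamma$, so that a tree $I$ has penalty $\gamma+\gamma'|I|$. Let $Y^k$ be the part of $Y$ generated by $S_k$. Let $W$ be the set of words seen in at least two of the $Y_r$. It is closed under suffixes. By lemma 2, its words are shorter than $L$, and $|W|\le K^2T^{\kappa+\epsilon}$.

*Upper bound.* Let $I_r$ be optimal for $Y_r$, and put $I=W\cup\bigcup_rI_r$. Each context of $I$ is seen in at most one $Y_r$, so

$$F_Y(I)=\sum_rF_{Y_r}(I)\le\sum_rF_{Y_r}(I_r).$$

Therefore $B(Y)\le\sum_rB(Y_r)+\gamma'|W|$, which suffices.

*Lower bound.* We divide an optimal tree for $Y$ among the sets $Y_r$, duplicating only a small part of it.

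**Step 1: the duplicated part.** Let $Z$ consist of all words shorter than $D$, together with the words of $W$ that are seen in two different sources within one $Y_r$. This set is closed under suffixes.

A word of the second kind is seen in sources $i,k$ of one set and in a source $j$ of another. We have $\kappa_{ij},\kappa_{kj}\le\kappa$. By regularity, the smallest exponent of this triple is below $\kappa$, and hence at most $\kappa-g$. If all $Y_r$ are pure, there are no such words. In either case, lemma 2(b) and $\kappa\ge g\ge10\epsilon$ give

$$|Z|+N\le CT^{\kappa-9\epsilon}.\tag{15}$$

Let $I^0$ be optimal for $Y$, and put $I=I^0\cup Z$. Its words are shorter than $L$, and

$$B(Y)\ge F_Y(I)+\gamma'|I\setminus Z|.\tag{16}$$

**Step 2: dividing the tree.** Every word outside $Z$ has a unique suffix in $\partial Z$, which we call its *root*. A root is *shared* if it lies in $W$. Any other root is seen in at most one $Y_r$, and we assign it to that $r$, or to $r=1$ if it is unseen.

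Write $I\setminus Z=E\cup E_1\cup\dots\cup E_R$, where the nodes of $E$ have shared roots and those of $E_r$ have roots assigned to $r$. The sets $Z\cup E$ and $Z\cup E_r$ are trees. Let $\mathcal S$ be the set of contexts of $I$ with shared roots. These are also contexts of $Z\cup E$.

Use the tree $Z\cup E_r$ for $Y_r$. Its contexts are those of $I$ with roots assigned to $r$, the shared roots, and the roots assigned to other sets. Those of the last kind are unseen in $Y_r$. Hence

$$\sum_rF_{Y_r}(Z\cup E_r)=\sum_{\mathbf t\in\partial I\setminus\mathcal S}f_Y(\mathbf t)+\sum_{\mathbf z\text{ shared}}\sum_rf_{Y_r}(\mathbf z).\tag{17}$$

A shared root $\mathbf z$ lies in $W\setminus Z$, so it is seen in at most one source of each $Y_r$. It also has length at least $D$. Thus

$$\sum_rf_{Y_r}(\mathbf z)=\sum_kf_{Y^k}(\mathbf z)\le\sum_kc_{Y^k}(\mathbf z).$$

All but at most $NL$ of the symbols counted at shared roots are counted in $\mathcal S$. So the last term of (17) is at most $\sum_{\mathbf t\in\mathcal S}\sum_kc_{Y^k}(\mathbf t)+NL\log(1/\delta)$.

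Define $\Delta(\mathbf t)=\sum_k\Delta_{Y^k}(\mathbf t)$ and

$$G(\mathbf t)=f_Y(\mathbf t)-\sum_kf_{Y^k}(\mathbf t)=\sum_kn_{Y^k}(\mathbf t)\,\mathrm{KL}\big(\hat p_{Y^k}(\cdot|\mathbf t)\,\|\,\hat p_Y(\cdot|\mathbf t)\big).$$

Subtract the penalized costs of the trees $Z\cup E_r$ from (16). The penalties of the $E_r$ and the contributions of $\partial I\setminus\mathcal S$ cancel exactly. Using (15), we obtain

$$B(Y)-\sum_rB(Y_r)\ge\gamma'|E|+\sum_{\mathbf t\in\mathcal S}\big(G(\mathbf t)-\Delta(\mathbf t)\big)-CT^{\kappa-8\epsilon}.$$

Lemma 2(d), applied to $Z\cup E$, gives $2\sum_{\mathcal S}\Delta\le(\gamma'-1)|E|+CT^{\kappa-8\epsilon}$ for large $T$. Therefore

$$B(Y)-\sum_rB(Y_r)\ge|E|+\sum_{\mathbf t\in\mathcal S}\big(G(\mathbf t)+\Delta(\mathbf t)\big)-CT^{\kappa-8\epsilon}.\tag{18}$$

**Step 3: counting common words.** Let $j,k$ be sources in different sets with $\kappa_{jk}=\kappa$, and put $\mathbf s=\mathbf s_{jk}$. Suppose that $\mathbf t\in\mathcal S$ ends in $\mathbf s$ and is seen in both $Y^j$ and $Y^k$. In the list

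$$p_j(\cdot|\mathbf s),\quad\hat p_{Y^j}(\cdot|\mathbf t),\quad\hat p_Y(\cdot|\mathbf t),\quad\hat p_{Y^k}(\cdot|\mathbf t),\quad p_k(\cdot|\mathbf s),$$

some two consecutive distributions are at least a quarter as far apart, in total variation, as the two ends. Pinsker's inequality gives

$$\min\{n_{Y^j}(\mathbf t),n_{Y^k}(\mathbf t)\}\le C\big(G(\mathbf t)+\Delta(\mathbf t)\big).\tag{19}$$

By lemma 2(c), at least $T^{\kappa-2\epsilon}$ words ending in $\mathbf s$ are seen in both $Y^j$ and $Y^k$. Each belongs to $W$. It therefore lies in $Z\cup E$ or has a suffix $\mathbf t\in\mathcal S$. In the latter case $l(\mathbf t)\ge D$, so $\mathbf t$ ends in $\mathbf s$.

Such a word is shorter than $L$, and is determined by its length and any one position at which it is seen. So at most $L\min\{n_{Y^j}(\mathbf t),n_{Y^k}(\mathbf t)\}$ of these words have a given suffix $\mathbf t$. By (19),

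$$T^{\kappa-2\epsilon}\le|Z|+|E|+CL\sum_{\mathbf t\in\mathcal S}\big(G(\mathbf t)+\Delta(\mathbf t)\big).$$

Together with (15) and (18), this proves the lower bound. ■

## Appendix D: Proof of theorem 5

Let the data be typical and $T$ large. Let $\sigma^*$ be the grouping by $\Pi^*$, and let $\sigma\ne\sigma^*$ be another grouping.

The set $P(\sigma)\setminus P(\Pi^*)$ is nonempty. Otherwise every group of $\sigma$ would lie inside one of the $J$ groups of $\sigma^*$, forcing $\sigma=\sigma^*$. Let $\kappa$ be the largest exponent in this set. Call a pair in $P(\Pi^*)$ *heavy* if its exponent is at least $\kappa$.

Every rounding $\Pi$ of $\sigma$ keeps every heavy pair together. If it did not, the right side of (9) would be at least $\kappa$, while the left side is at most $\kappa$. Since this holds for all roundings, all sequences of the two sources of a heavy pair lie in one group of $\sigma$.

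Call the connected components of the graph of heavy pairs *cores*, counting isolated sources as cores. Each core lies in one block of $\Pi^*$. A core with at least two sources has all its sequences in one group of $\sigma$. Let $X_U$ be the set of sequences of the core $U$, and put $B_0=\sum_UB(X_U)$.

Two sources from different cores of one block of $\Pi^*$ have exponent at most $\kappa-g$. The upper bound in theorem 4 gives

$$B(\sigma^*)\le B_0+KT^{\kappa-8\epsilon}.\tag{20}$$

Now cut each group of $\sigma$ according to the cores. The resulting pieces are the sets $X_U$ with $|U|\ge2$, together with pure sets that partition the data of the isolated sources. By lemma 3 and the additivity of $c$, their values of $B$ sum to at least $B_0-CT^{2\epsilon}$.

By theorem 4, reassembling a group never lowers this sum. The pair that defines $\kappa$ lies in different blocks of $\Pi^*$, and hence in different cores. Reassembling a group in which that pair meets adds at least $T^{\kappa-3\epsilon}$. Thus

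$$B(\sigma)\ge B_0+T^{\kappa-3\epsilon}-CT^{2\epsilon}.\tag{21}$$

Since $\kappa\ge10\epsilon$, (20) and (21) give $B(\sigma)-B(\sigma^*)\ge T^{6\epsilon}$ for every $\sigma\ne\sigma^*$. This exceeds $2N\log J+J\gamma$, so (4) forces $\hat\sigma=\sigma^*$. ■

For the penalty of section III-A, compute each $B(X_U)$ with its own $\gamma$. If the blocks have at most two sources, every core of size two is a whole block, so (20) holds up to $CT^{2\epsilon}$ by lemma 3. Inequality (21) also holds, since $B$ increases with $\gamma$ and a group containing $X_U$ is at least as long as $X_U$.

## Appendix E: Proof of theorem 6

Take $d\ge D$. For a nonnegative vector $y$ on $\mathcal A^{d+1}$, put $y(\mathbf t)=\sum_ay(\mathbf ta)$ and

$$\mathcal H(y)=\sum_{\mathbf t\in\mathcal A^d,\,a}y(\mathbf ta)\log\frac{y(\mathbf t)}{y(\mathbf ta)}.$$

This conditional entropy is continuous, concave and homogeneous of degree one. For a set $U$ of sources, let $m_U=\sum_{k\in U}w_kp_k$.

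**Step 1: the cost of pooling.** Let $U_1,\dots,U_R$, $R\geq2$, be disjoint nonempty sets of sources with union $U$. Let $\rho$ be the largest $\rho_{jk}$ across different sets. We claim that, as $d\to\infty$,

$$\mathcal H(m_U)-\sum_r\mathcal H(m_{U_r})=(\rho+o(1))^d.\tag{22}$$

The contribution of $\mathbf t$ to the left side is

$$\min_\theta\sum_rm_{U_r}(\mathbf t)\,\mathrm{KL}\big(m_{U_r}(\cdot|\mathbf t)\,\|\,\theta\big).$$

Choose $\theta$ to be the conditional law of the set with the largest $m_{U_r}(\mathbf t)$. This bounds the contribution by $C\sum\min\{p_j(\mathbf t),p_k(\mathbf t)\}$, summed over pairs from different sets. Lemma 1(b) gives the upper bound.

For the lower bound, let $j,k$ attain $\rho$, and fix a small $\zeta>0$. Consider the words $\mathbf t$ ending in $\mathbf s_{jk}$. Call one *clean* if $p_i(\mathbf t)\le\zeta\min\{p_j(\mathbf t),p_k(\mathbf t)\}$ for every other source $i$ in the sets of $j$ and $k$. At a clean word, the conditional laws of these two sets are within $O(\zeta)$ of $p_j(\cdot|\mathbf s_{jk})$ and $p_k(\cdot|\mathbf s_{jk})$. By Pinsker's inequality, the word contributes at least $C^{-1}\min\{p_j(\mathbf t),p_k(\mathbf t)\}$.

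At a word that is not clean, $\min\{p_j,p_k\}\le\zeta^{-1}\min\{p_i,p_j,p_k\}$ for some such $i$. Two pairs of this triple have value at most $\rho$, so by regularity some pair has value below $\rho$. By lemma 1(b), these words carry an exponentially small share of $\sum\min\{p_j,p_k\}$. This proves (22).

**Step 2: the limiting problem.** For a $K\times J$ stochastic matrix $\mathbf u$, define

$$\Psi(\mathbf u)=\sum_{r=1}^J\mathcal H\Big(\sum_ku_{kr}w_kp_k\Big).$$

This is a concave function on a product of simplices, whose vertices are labeled partitions. Compare a partition $\Pi\ne\Pi^*$ with $\Pi^*$ through their common refinement. Passing from the refinement to $\Pi$ joins exactly the pairs of $P(\Pi)\setminus P(\Pi^*)$, and passing to $\Pi^*$ joins those of $P(\Pi^*)\setminus P(\Pi)$. By (9) and (22), for all large $d$ the minimizing vertices are exactly the labelings of $\Pi^*$.

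There are no other minimizers. By concavity, a minimizer in the relative interior of a face makes every vertex of that face a minimizer. A face of positive dimension has two vertices that differ in one source only. They cannot both be labelings of $\Pi^*$, which uses all $J$ labels.

**Step 3: the data.** Fix such a $d$. For a grouping $\sigma$, let $u_{kr}(\sigma)$ be the fraction of the sequences of $S_k$ that lie in group $r$.

By the ergodic theorem, the expected $\ell^1$ distance between the $(d+1)$-block frequencies of a sequence and the law of its source tends to zero as $n\to\infty$. The average of these distances over the sequences therefore tends to zero in probability. The label frequencies tend to $(w_k)$ as $N\to\infty$. The full tree of depth $d$ minimizes $F_Y$, and all penalties are $o(T)$. Uniform continuity of $\mathcal H$ on bounded sets now gives

$$\max_\sigma\big|B(\sigma)/T-\Psi(\mathbf u(\sigma))\big|\to0$$

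in probability, where $B$ is restricted to depth $d$. Inequality (4) holds with this restriction, and $N\log J=o(T)$. Hence $\Psi(\mathbf u(\hat\sigma))\to\min\Psi$ in probability. By compactness, $\mathbf u(\hat\sigma)$ approaches the set of labelings of $\Pi^*$. ■
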